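\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{A Counting Approach to Overflow Probability of Prefix Codes with Bounded Conditional Costs of Constant Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nomura and Matsushima determined the first- and second-order overflow thresholds of codeword cost for {\it general} sources on a countable alphabet, when the conditional costs are bounded and their cost capacity does not depend on the past.
We give a short, self-contained proof of both formulas under the same assumptions.
The interval code used in the earlier proofs is replaced by the choice of a largest prefix-free set within the cost budget.
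\end{abstract}

\section{Introduction}
A lossless variable-length code can be judged by its mean codeword length or by its {\it overflow probability}, the probability that a codeword is longer than a prescribed threshold.
The second criterion was studied by Merhav \cite{Merhav}.
When some code symbols are more expensive than others, as in the model of Shannon \cite{Shannon}, length gives way to {\it cost}.
The optimal mean cost was found by Krause \cite{Krause} for i.i.d.\ sources and by Han and Uchida \cite{HU} for {\it general} sources.
Uchida and Han \cite{UH} treated exponentially small overflow probabilities of cost.

Nomura and Matsushima \cite{NM} allowed the overflow probability to be asymptotically at most $\varepsilon$.
For bounded conditional costs of constant capacity, they expressed the optimal first- and second-order thresholds through the {\it information spectrum} of the source.
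Their direct part rests on the code of \cite{HU}, a Shannon--Fano--Elias code with costs.
Nomura \cite[Theorem 3.1]{Nomura} later gave a second route, presented there for memoryless costs.
It applies the same code to a uniform distribution and then invokes the fixed-length coding theorems of \cite{SV,Hayashi}.
In both routes, the construction of cheap codewords is imported from \cite{HU}.

In this paper, we prove the two formulas of \cite{NM} without that construction and without any quoted coding theorem.
Take a full code tree with as many leaves as the cost budget permits.
No leaf can be split, so every leaf nearly exhausts the budget.
Since the Kraft sum of the leaves is one, there are many of them.
There are enough for all the probable source sequences, with one left over for the rest.

The ingredients are classical.
Splitting leaves until their weights are comparable is the idea behind the Tunstall and Khodak codes \cite{Tunstall,DRS} and behind Varn's codes for equiprobable messages with unequal costs \cite{Varn,Savari}.
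Keeping one leaf for all improbable sequences appears, for equal costs, in Kontoyiannis and Verd\'u \cite[proof of Theorem 1]{KV}.
Our converse is the usual counting argument, as in \cite[Lemma III.2]{NM} and \cite[Theorem 3]{KV}.
Our contribution is the simpler direct part obtained by bringing the tree argument to this problem.

\section{Preliminaries}
\subsection{Prefix Codes with Cost for General Sources}
A {\it general} source is a sequence ${\bf X}=\{X^n\}_{n=1}^\infty$, where $X^n$ has an arbitrary distribution $P_{X^n}$ on ${\cal X}^n$ and ${\cal X}$ is finite or countably infinite.
The code alphabet is ${\cal U}=\{1,\dots,K\}$ with $K\ge2$, and logarithms have base $K$.
A {\it word} is a finite string over ${\cal U}$, possibly the null word $\lambda$.
A set of words is {\it prefix-free} if no member is a prefix of another.
An {\it encoder} $\varphi_n$ is a one-to-one map from ${\cal X}^n$ onto a prefix-free set of nonnull words.

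Appending a symbol $u$ to a word $w$ costs $c(u|w)>0$, so that
\[
c(\lambda)=0,\qquad c(wu)=c(w)+c(u|w).
\]
The following two assumptions, which are those of \cite{NM}, are in force throughout.
\begin{itemize}
\item[(C1)] The number $c_{\max}=\sup_{w,u}c(u|w)$ is finite.
\item[(C2)] There is one constant $\alpha_c>0$, the {\it cost capacity}, such that $\sum_{u\in{\cal U}}K^{-\alpha_c c(u|w)}=1$ for every word $w$.
\end{itemize}

Give each word $w$ the {\it weight} $K^{-\alpha_c c(w)}$, and each set of words the sum of the weights of its members.
To {\it split} a member $w$ of a prefix-free set is to replace it by the $K$ words $wu$, $u\in{\cal U}$.
The set stays prefix-free and, by (C2), keeps its weight.

Any finite prefix-free set can be split into a subset of ${\cal U}^l$ for some $l$, and $\{\lambda\}$ can be split into all of ${\cal U}^l$.
Hence every finite prefix-free set, and therefore every prefix-free set, has weight at most one.
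This is Kraft's inequality.
In particular, if $W$ is prefix-free and all its members cost at most $\eta$, then
\begin{equation}\label{count}
|W|\le K^{\alpha_c\eta}.
\end{equation}

\subsection{Overflow Probability and Achievable Thresholds}
\begin{definition}
The overflow probability of $\varphi_n$ at a real threshold $\eta$ is
\[
\varepsilon_n(\varphi_n,\eta)=\Pr\{c(\varphi_n(X^n))>\eta\}.
\]
\end{definition}

\begin{definition}
Let $0\le\varepsilon<1$.
A number $R>0$ is {\it $\varepsilon$-achievable} if some sequence of encoders satisfies
\[
\limsup_{n\to\infty}\varepsilon_n(\varphi_n,nR)\le\varepsilon.
\]
The infimum of such $R$ is denoted by $R(\varepsilon|{\bf X})$.
\end{definition}

\begin{definition}
Let $0\le\varepsilon<1$ and $0<a<\infty$.
A real number $L$ is {\it $(\varepsilon,a)$-achievable} if some sequence of encoders satisfies
\[
\limsup_{n\to\infty}\varepsilon_n(\varphi_n,na+\sqrt nL)\le\varepsilon.
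\]
The infimum of such $L$ is denoted by $L(\varepsilon,a|{\bf X})$.
\end{definition}

We use the convention $\inf\emptyset=+\infty$ and the abbreviation
\[
Z_n=\frac1{\alpha_c}\log\frac1{P_{X^n}(X^n)}.
\]

\section{Key Lemmas}
The next two lemmas compare the overflow probability with the tail of $Z_n$.
They hold for every source and every $n$.

\begin{lemma}\label{direct}
For every $\eta>0$ there is an encoder $\varphi_n$ with
\[
\varepsilon_n(\varphi_n,\eta)\le\Pr\{Z_n>\eta-c_{\max}\}.
\]
\end{lemma}
\begin{IEEEproof}
Among the prefix-free sets of weight one whose members cost at most $\eta$, let $W$ have the most members.
It exists, since $\{\lambda\}$ is such a set and (\ref{count}) bounds their sizes.
Every member of $W$ costs more than $t=\eta-c_{\max}$, for otherwise we could split it.
Thus the weights in $W$ are smaller than $K^{-\alpha_ct}$ and sum to one, which gives $|W|>K^{\alpha_ct}$.

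On the other hand, the set
\[
A=\{{\bf x}\in{\cal X}^n \mid P_{X^n}({\bf x})\ge K^{-\alpha_ct}\}
\]
has at most $K^{\alpha_ct}$ elements.
Encode them by distinct members of $W$.
Some $w\in W$ remains unused.
Encode the $j$th element of the countable set ${\cal X}^n\setminus A$ by $w1^j2$, that is, by $w$ followed by $j$ ones and a two.

These codewords are distinct and form a prefix-free set.
None is null, because $\lambda\in W$ forces $|W|=1$ and so $A=\emptyset$.
An overflow requires $X^n\notin A$, which means $Z_n>t$.
\end{IEEEproof}

\begin{lemma}\label{converse}
For every encoder $\varphi_n$, every real $\eta$ and every $\tau>0$,
\[
\Pr\{Z_n\ge\eta+\tau\}\le\varepsilon_n(\varphi_n,\eta)+K^{-\alpha_c\tau}.
\]
\end{lemma}
\begin{IEEEproof}
Each source sequence in the event on the left has probability at most $K^{-\alpha_c(\eta+\tau)}$.
By (\ref{count}), all but at most $K^{\alpha_c\eta}$ of these sequences overflow.
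\end{IEEEproof}

\begin{remark}
The first paragraph of the proof of Lemma \ref{direct} takes the place of the code of \cite{HU}.
That code, as described in \cite[proof of Theorem 4]{YN}, represents source sequences by intervals of cumulative probability and words by intervals of cumulative weight in lexicographic order.
It selects the shortest word whose interval contains the midpoint of a source interval but neither endpoint.
One then derives the prefix property from disjointness, and the cost bound from the width of the parent interval.
None of these steps is needed here.
In exchange, our encoder depends on $\eta$, as the definitions allow, and we obtain no bound on its mean cost.
\end{remark}

\begin{remark}
The shorter argument loses nothing in the overflow bound.
For $z>0$, the upper bound of \cite[Lemma III.1]{NM} is
\[
\Pr\{zP_{X^n}(X^n)\le K^{-\alpha_c\eta}\}+zK^{\alpha_cc_{\max}+1}.
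\]
If $z\le K^{-\alpha_cc_{\max}}$, the event here contains $\{Z_n>\eta-c_{\max}\}$.
Otherwise the second term exceeds one.
So the bound of Lemma \ref{direct} is always smaller.
\end{remark}

\section{First-Order Achievable Threshold}
We now prove the main theorem of Nomura and Matsushima \cite[Theorem IV.1]{NM}.
Put
\[
F(R)=\limsup_{n\to\infty}\Pr\{Z_n\ge nR\}.
\]

\begin{theorem}\label{first}
Under (C1) and (C2), for every general source and every $0\le\varepsilon<1$,
\[
R(\varepsilon|{\bf X})=\inf\{R\mid F(R)\le\varepsilon\}.
\]
\end{theorem}
\begin{IEEEproof}
Fix $\gamma>0$.

(Direct Part)
Let $F(R)\le\varepsilon$.
Then $R>0$, since $Z_n\ge0$ and $\varepsilon<1$.
Lemma \ref{direct} gives encoders with
\[
\varepsilon_n(\varphi_n,n(R+\gamma))\le\Pr\{Z_n\ge nR\}
\]
as soon as $n\gamma\ge c_{\max}$.
Hence $R+\gamma$ is $\varepsilon$-achievable.

(Converse Part)
Let $R$ be $\varepsilon$-achievable.
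Apply Lemma \ref{converse} with $\eta=nR$ and $\tau=n\gamma$, and let $n\to\infty$.
This gives $F(R+\gamma)\le\varepsilon$.

Since $\gamma$ is arbitrary, the two infima agree.
\end{IEEEproof}

\section{Second-Order Achievable Threshold}
The same lemmas, used on the scale $\sqrt n$, give \cite[Theorem V.1]{NM}.
Put
\[
F_a(L)=\limsup_{n\to\infty}\Pr\{Z_n\ge na+\sqrt nL\}.
\]

\begin{theorem}\label{second}
Under (C1) and (C2), for every general source, every $0\le\varepsilon<1$ and every $0<a<\infty$,
\[
L(\varepsilon,a|{\bf X})=\inf\{L\mid F_a(L)\le\varepsilon\}.
\]
\end{theorem}
\begin{IEEEproof}
Fix $\gamma>0$ and write $\eta_n=na+\sqrt nL$.

(Direct Part)
Let $F_a(L)\le\varepsilon$.
For large $n$ we have $\eta_n>0$ and $\sqrt n\gamma\ge c_{\max}$, so Lemma \ref{direct} gives encoders with
\[
\varepsilon_n(\varphi_n,\eta_n+\sqrt n\gamma)\le\Pr\{Z_n\ge\eta_n\}.
\]
Hence $L+\gamma$ is $(\varepsilon,a)$-achievable.

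(Converse Part)
Let $L$ be $(\varepsilon,a)$-achievable.
Lemma \ref{converse} with $\eta=\eta_n$ and $\tau=\sqrt n\gamma$ gives $F_a(L+\gamma)\le\varepsilon$.

Since $\gamma$ is arbitrary, the two infima agree, whether finite or infinite.
\end{IEEEproof}

\begin{remark}
In \cite{NM} the prefix condition is written as Kraft's inequality.
Our encoders satisfy that inequality, and Lemma \ref{converse} uses nothing else.
Both theorems therefore also hold if all one-to-one maps satisfying Kraft's inequality are admitted as encoders.
\end{remark}

The Gaussian formula \cite[Theorem V.2]{NM} follows as it does there.
Let $\Phi$ be the standard normal distribution function, with $\Phi^{-1}(1)=+\infty$.

\begin{corollary}
Assume (C1) and (C2).
Let ${\bf X}$ be i.i.d., and suppose that $-\log P_X(X)$ has mean $H$ and variance $\sigma^2$, where $0<\sigma<\infty$.
Then, for $0\le\varepsilon<1$,
\[
L(\varepsilon,H/\alpha_c\,|\,{\bf X})=\frac{\sigma}{\alpha_c}\Phi^{-1}(1-\varepsilon).
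\]
\end{corollary}
\begin{IEEEproof}
The central limit theorem gives $F_{H/\alpha_c}(L)=1-\Phi(\alpha_cL/\sigma)$.
Apply Theorem \ref{second}.
\end{IEEEproof}

\section{Conclusion}
We have derived the overflow thresholds of \cite{NM} from the fact that splitting a word preserves weight.
Under (C1) and (C2), this fact shows that a budget $\eta>0$ admits a prefix-free set of more than $K^{\alpha_c(\eta-c_{\max})}$ words, and none of more than $K^{\alpha_c\eta}$.
The cost function enters the proofs only through these two counts.
This explains why the thresholds have the same form as the fixed-length coding rates of \cite{SV,Hayashi}, up to the scale factor $\alpha_c$.

\end{document}
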